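\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\title{On the Threshold between Local and Nonlocal Random Correlations:\\ A Coefficient-matching Viewpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inner products between two families of $n$ random unit vectors in $\R^d$ form a random quantum correlation matrix. This matrix is known to violate a Bell inequality when $d/n<0.1269$ and to have a local hidden variable model when $d/n>2$. Gonz\'alez-Guill\'en, Jim\'enez, Palazuelos and Villanueva asked what happens in the intermediate range and whether the transition is sharp. We prove that it is sharp, with a window of width $O(\sqrt{n\log n})$ around a critical dimension $d_c(n)$, and that $0.44\,n<d_c(n)\le 0.5\,n$ for large $n$. The local model is a Boltzmann machine whose correlations are equivalent, in high dimensions, to those of an explicit Gaussian model with matched coefficients.
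\end{abstract}

\section{Introduction}
In a Bell experiment, two separated parties each choose one of $n$ measurements with outcomes $\pm1$. The expected products of the outcomes form an $n\times n$ matrix. By Tsirelson's theorem~\cite{tsirelson}, quantum mechanics produces exactly the matrices $(u_i^\top v_j)$ with unit vectors $u_i,v_j$. A matrix that can also be produced from shared classical randomness is called \emph{local}. To measure how common nonlocality is, Gonz\'alez-Guill\'en, Jim\'enez, Palazuelos and Villanueva~\cite{gjpv} drew the $2n$ vectors independently and uniformly from $\mathbb S^{d-1}$ and let $d/n\to\alpha$.

Only the two ends of this model are understood. It is shown in~\cite{gjpv} that the matrix is nonlocal with high probability for $\alpha\le0.004$ and local for $\alpha>2$. That paper poses two problems: to reduce the gap, and to decide whether the probability of nonlocality has a sharp threshold. It also singles out the case $\alpha=1$, and suggests that the constant $2$ might be replaced by Grothendieck's constant. The nonlocal range was extended to $\alpha<0.1269$ in~\cite{glpv}, and we know of no later improvement on either side. A one-party analogue, which asks when a random correlation matrix lies in the cut polytope, is treated in the recent work~\cite{cut}; see also~\cite{add}. Results of that kind cannot give locality below $\alpha=2$. For $2\le d<2n$, the range of the Gram matrix of all $2n$ vectors almost surely contains no sign vector, so this Gram matrix lies outside the cut polytope.

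Here we prove that there is a sharp threshold $d_c(n)$ and that it lies between $0.44\,n$ and $0.5\,n$. In particular, the case $\alpha=1$ is local. The approach resembles that of Ling, Liao and Qiu~\cite{llq}. Building on~\cite{elkaroui}, they show that the kernel of an implicit neural network and that of a simple explicit network have high-dimensional equivalents of the same form, and they make the two agree by matching coefficients. Apart from a rank-one term, the nonlinearity appears in their equivalents only as a multiple of the identity. This suits the Bell problem, because such a term lies in the correlations of each party with itself, which the experiment does not observe. We match an explicit Gaussian model to the quantum correlation and prove that an implicit model on signs is equivalent to it. When the matched model has too little entropy, its coupling matrix is a violated Bell inequality, so one construction gives both bounds.

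\section{Preliminaries}
\subsection{Correlations and Their Models}
We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $|\cdot|$ for the Euclidean norm. Logarithms are natural, and $h(c)=-c\log c-(1-c)\log(1-c)$. The positive constants $K,\kappa$ do not depend on $n$ and may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one.

\paragraph{Local and quantum correlations.}
The set of local matrices is
\[
\cL_n=\operatorname{conv}\{ab^\top: a,b\in\{\pm1\}^n\}.
\]
It is the unit ball of a norm $\|\cdot\|_{\cL}$. Let $G_1,G_2\in\R^{d\times n}$ have i.i.d.\ standard Gaussian entries, and let $u_i$ and $v_j$ be their normalized columns. The random quantum correlation and its Gaussian version are
\[
C=(u_i^\top v_j)_{i,j\le n},\qquad T_d=\tfrac1d\,G_1^\top G_2 .
\]
By rotational invariance, $T_d$ has the law of $P\Sigma Q^\top$. Here $\Sigma$ is its diagonal matrix of singular values, $P$ and $Q$ are Haar orthogonal, and the three are independent.

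\paragraph{Explicit models.}
Given $\lambda>0$ and $\theta_1,\dots,\theta_n\in[0,1)$ with $\theta_i=0$ for $i>d$, let $x,y\in\R^n$ be jointly Gaussian with density proportional to
\[
\exp\Big(-\frac{|x|^2+|y|^2-2\sum_i\theta_ix_iy_i}{2\lambda}\Big).
\]
The real-valued outputs $a=Px$ and $b=Qy$ satisfy
\begin{equation}\label{eq:explicit}
\E[ab^\top]=P\diag\Big(\frac{\lambda\theta_i}{1-\theta_i^2}\Big)Q^\top,\qquad
\E[aa^\top]=P\diag\Big(\frac{\lambda\theta_i^2}{1-\theta_i^2}\Big)P^\top+\lambda I_n .
\end{equation}
We write $\hat x\in\R^d$ for the first $d$ coordinates of $x$, and $\gamma$ for the law of $(\hat x,\hat y)$ as well as its density.

\paragraph{Implicit models.}
Let $\cT\subset\R^{2d}$ be the set on which each of
\[
|\hat x|^2,\qquad |\hat y|^2,\qquad \sum_i\theta_ix_iy_i,\qquad \sum_i\frac{\lambda\theta_i}{1-\theta_i^2}\,x_iy_i
\]
is within $n^{2/3}$ of its mean under $\gamma$. If $x$ is uniform on $\sqrt n\,\mathbb S^{n-1}$ and $m=n-d$, then $\hat x$ has density
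\[
\pi_d(\hat x)=\frac{\Gamma(n/2)}{\Gamma(m/2)(\pi n)^{d/2}}\Big(1-\frac{|\hat x|^2}{n}\Big)_+^{(m-2)/2}.
\]
For the coefficients chosen below, $\pi_d(\hat x)\pi_d(\hat y)>0$ on $\cT$ when $n$ is large. Put
\begin{equation}\label{eq:implicit}
w(x,y)=\frac{\gamma(\hat x,\hat y)\mathbf 1_{\cT}(\hat x,\hat y)}{\pi_d(\hat x)\pi_d(\hat y)},\qquad
M=\frac{\sum_{a,b}w(P^\top a,Q^\top b)\,ab^\top}{\sum_{a,b}w(P^\top a,Q^\top b)} .
\end{equation}
The sums run over $a,b\in\{\pm1\}^n$, and we set $M=0$ if the denominator vanishes. This is a truncated version of the bipartite Boltzmann machine with couplings $\lambda^{-1}P\diag(\theta_i)Q^\top$. Its correlation matrix $M$ has no closed form, but it is local by construction.

\subsection{Spectra of Random Quantum Correlations}
The first two theorems hold for a general rotationally invariant target.

\begin{assum}\label{assum}
(i) $T=P\diag(\sigma_1,\dots,\sigma_d,0,\dots,0)Q^\top$, where $P,Q$ are independent Haar orthogonal matrices and $d/n\to\alpha\in(0,1)$.
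(ii) The $\sigma_i$ are deterministic and lie in a fixed compact subset of $(0,\infty)$.
(iii) Their empirical law converges to the law of a random variable $\sigma$ with $\alpha\E\sigma<1$.
\end{assum}

\begin{lem}\label{lem:spec}
Let $d/n\to\alpha\in(0,1)$. Almost surely, the nonzero singular values of $T_d$ satisfy Assumption~\ref{assum} for large $n$, with
\[
\E\sigma=\frac1\alpha-\frac14,\qquad \E\sigma^2=\frac1{\alpha^2},\qquad
\E\sigma^{-1}=\frac{2}{\sqrt{1-\alpha}}-2,\qquad \E\log\sigma=\frac{h(\alpha)}{\alpha}-1 .
\]
\end{lem}

Results under Assumption~\ref{assum} therefore apply to $T_d$ after conditioning on its singular values. We also need three known properties of the local norm.

\begin{lem}\label{lem:norm}
Let $A\in\R^{n\times n}$.
(i) $\|\Delta_1A\Delta_2\|_{\cL}\le\|\Delta_1\|_2\|\Delta_2\|_2\|A\|_{\cL}$ for diagonal $\Delta_1,\Delta_2$.
(ii) $\|A\|_{\cL}\ge\|A\|_*/n$.
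(iii) $\|A\|_{\cL}$ is at most $\sqrt2$ times the largest Euclidean norm of a row of $A$, and likewise for columns. In particular, $\|A\|_{\cL}\le\sqrt2\|A\|_2$.
\end{lem}

Parts (i) and (ii) are immediate on the extreme points $ab^\top$. Part (iii) is the dual form of Khintchine's inequality given in~\cite[Lemma~3.3]{gjpv}. All other proofs are in the appendices.

\section{Main Results}
We first match the explicit model to the target and give criteria for locality and nonlocality in terms of the matched coefficients. We then prove a quantitative monotonicity in $d$ and deduce the threshold.

\subsection{Asymptotic Equivalents}
\paragraph{Coefficients.}
We require the cross-correlation in~\eqref{eq:explicit} to equal $T$. Since signs have variance one, we also require the average of the variances $D_i=\lambda/(1-\theta_i^2)$ to tend to one. These requirements give
\begin{equation}\label{eq:match}
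D=\frac\lambda2+\sqrt{\sigma^2+\frac{\lambda^2}4},\qquad \theta=\frac\sigma D,\qquad \alpha\E D+(1-\alpha)\lambda=1 .
\end{equation}
The left side of the last equation is continuous and increasing in $\lambda$. It equals $\alpha\E\sigma<1$ at $\lambda=0$ and exceeds $1$ at $\lambda=1$, so there is a unique solution $\lambda\in(0,1)$. For $i\le d$, we define $D_i,\theta_i$ from $\sigma_i$ by the same formulas. Then $\max_i\theta_i\le1-\kappa$ and $\theta_i\sigma_i=D_i-\lambda$, so that
\begin{equation}\label{eq:energy}
\frac1n\sum_{i\le d}\theta_i\sigma_i\to1-\lambda .
\end{equation}
Set $\xi=\theta^2/(1-\theta^2)$ and
\[
\psi(u)=\frac\alpha2\,\E\log(1-u^2\theta^2),\qquad I=\psi(1)-\log\lambda .
\]
Up to $o(n)$, the entropy of the explicit model is $nI$ less than that of $2n$ independent standard Gaussians. The first theorem compares this deficit with the entropy of $2n$ signs.

\begin{thm}[Bell violation by the matched couplings]\label{thm:non}
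Let Assumption~\ref{assum} hold and suppose that $I>2\log2$. There is $\delta>0$ such that, w.h.p., the matrix $\Theta=P\diag(\theta_i)Q^\top$ satisfies
\[
\operatorname{tr}(\Theta^\top T)\ge(1+\delta)\max_{a,b\in\{\pm1\}^n}a^\top\Theta b .
\]
In particular, $\|T\|_{\cL}\ge1+\delta$ w.h.p.
\end{thm}

\paragraph{Local models.}
For $|p|<1$, let
\begin{equation}\label{eq:W}
W(p)=h\Big(\frac{1-p}2\Big)-\log2-\frac12\log(1-p^2)=\sum_{k\ge2}\frac{k-1}{k(2k-1)}\,p^{2k}\le\frac{p^4}{6(1-p^2)} .
\end{equation}
For $c\in(0,\frac12]$ and $u\in(0,1]$, let
\[
\Phi(c,u)=2W(1-2c)+\log u+2\log\Big(1+\frac{c(1-u)}{\lambda u}\Big)-\frac\alpha2\,\E\log\big(1+(1-u^2)\xi\big).
\]

\begin{thm}[Equivalence of the implicit and explicit models]\label{thm:loc}
Let Assumption~\ref{assum} hold and suppose that
\begin{equation}\label{eq:cond}
\sup_{0<c\le c_0}\ \inf_{0<u\le1}\Phi(c,u)<0\qquad\text{for every }c_0\in(0,\tfrac12).
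\end{equation}
Then the local matrix $M$ in~\eqref{eq:implicit} satisfies $\|M-T\|_F/\|T\|_F\to0$ in probability. Moreover, $\|T\|_{\cL}\le1+\delta$ w.h.p.\ for every $\delta>0$.
\end{thm}

\begin{rem}
(i) Theorem~\ref{thm:non} is a union bound over classical strategies, as in~\cite{ambainis,gjpv,glpv}. The gain over~\cite{glpv}, where the witness is $PQ^\top$, comes from the coefficients $\theta_i$.
(ii) The prediction that a rotationally invariant Ising model has Gaussian correlations at high temperature comes from statistical physics~\cite{mpr,ow}. Second moments were used for the free energy of such models in~\cite{bs}, and truncating the energy is a device of~\cite{talagrand}. A free energy controls one Bell inequality, whereas Theorem~\ref{thm:loc} controls all of them at once.
\end{rem}

\subsection{The Threshold between Local and Nonlocal Correlations}
Let $F_n(d)=\E\|T_d\|_{\cL}$. Concentration alone does not give a sharp threshold, since $F_n$ might stay near $1$ over a long range of $d$. The next theorem excludes this.

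\begin{thm}[Strict monotonicity in the dimension]\label{thm:mono}
The function $F_n$ is nonincreasing, and $\operatorname{Var}\|T_d\|_{\cL}\le K/n$ for $d\ge0.4n$. For large $n$,
\[
F_n(d-1)-F_n(d)\ge\kappa/n\qquad\text{whenever }0.4n\le d\le0.6n .
\]
\end{thm}

We apply Theorem~\ref{thm:non} at $\alpha=0.44$ and Theorem~\ref{thm:loc} at $\alpha=1/2$. Together with Theorem~\ref{thm:mono}, this gives the main result.

\begin{cor}[Sharp threshold]\label{cor}
Let $d_c(n)=\min\{d:F_n(d)\le1\}$. Then $0.44\,n<d_c(n)\le0.5\,n$ for large $n$. There is an absolute constant $K$ such that, for every sequence $d=d(n)\ge2$,
\[
\lim_{n\to\infty}\PP(C\text{ is local})=
\begin{cases}
0&\text{if } d\le d_c(n)-K\sqrt{n\log n},\\
1&\text{if } d\ge d_c(n)+K\sqrt{n\log n}.
\end{cases}
\]
The limit is also $0$ whenever $d\le0.44\,n$, and $1$ whenever $d\ge n/2$.
\end{cor}

\section{Conclusion}
We have shown that random quantum correlations pass from nonlocal to local within a window of $O(\sqrt{n\log n})$ dimensions, and we have reduced the undecided range of $d/n$ from $[0.1269,2]$ to $(0.44,0.5)$. Both bounds come from one Gaussian model with matched coefficients. As in Friedgut's theorem for random satisfiability~\cite{friedgut}, the threshold is a sequence: we do not prove that $d_c(n)/n$ converges, nor do we find its exact value. We expect that this would require the ground state energy of a rotationally invariant bipartite spin glass.

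\begin{thebibliography}{99}\small
\bibitem{ambainis} A.~Ambainis et al. Quantum strategies are better than classical in almost any XOR game. \emph{ICALP}, 2012.
\bibitem{add} D.~Avis, L.~Devroye and A.~Deza. On the volumes of the elliptope, metric polytope, and cut polytope. arXiv:2604.16735, 2026.
\bibitem{baisilv} Z.~Bai and J.~W.~Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2010.
\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{bs} B.~B.~Bhattacharya and S.~Sen. High temperature asymptotics of orthogonal mean-field spin glasses. \emph{J. Stat. Phys.}, 162, 2016.
\bibitem{cut} The cut polytope inside the elliptope: the geometry of Kendall and Pearson correlation matrices. Preprint, arXiv:2612.47577.
\bibitem{elkaroui} N.~El~Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.}, 38, 2010.
\bibitem{friedgut} E.~Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem. \emph{J. Amer. Math. Soc.}, 12, 1999.
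\bibitem{gjpv} C.~E.~Gonz\'alez-Guill\'en, C.~H.~Jim\'enez, C.~Palazuelos and I.~Villanueva. Sampling quantum nonlocal correlations with high probability. \emph{Comm. Math. Phys.}, 344, 2016. arXiv:1412.4010.
\bibitem{glpv} C.~E.~Gonz\'alez-Guill\'en, C.~Lancien, C.~Palazuelos and I.~Villanueva. Random quantum correlations are generically non-classical. \emph{Ann. Henri Poincar\'e}, 18, 2017. arXiv:1607.04203.
\bibitem{hm} U.~Haagerup and S.~M\"oller. The law of large numbers for the free multiplicative convolution. In \emph{Operator Algebra and Dynamics}. Springer, 2013.
\bibitem{llq} Z.~Ling, Z.~Liao and R.~C.~Qiu. On the equivalence between implicit and explicit neural networks: a high-dimensional viewpoint. arXiv:2308.16425, 2023.
\bibitem{mpr} E.~Marinari, G.~Parisi and F.~Ritort. Replica field theory for deterministic models II. \emph{J. Phys. A}, 27, 1994.
\bibitem{ms} J.~A.~Mingo and R.~Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.
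\bibitem{ow} M.~Opper and O.~Winther. Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling. \emph{Phys. Rev. E}, 64, 2001.
\bibitem{talagrand} M.~Talagrand. Rigorous low-temperature results for the mean field $p$-spins interaction model. \emph{Probab. Theory Related Fields}, 117, 2000.
\bibitem{tsirelson} B.~S.~Tsirelson. Some results and problems on quantum Bell-type inequalities. \emph{Hadronic J. Suppl.}, 8, 1993.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:spec}}
The numbers $(d\sigma_i/n)^2$ are the eigenvalues of $(G_1G_1^\top/n)(G_2G_2^\top/n)$. We use the following standard facts~\cite{baisilv,ms}. Almost surely, the extreme eigenvalues of each factor tend to $(1\pm\sqrt\alpha)^2$, and its spectrum tends to the Marchenko--Pastur law with $S$-transform $(1+\alpha z)^{-1}$. The two factors are almost surely asymptotically free. Hence the empirical law converges, and $X=\alpha^2\sigma^2$ has mean $1$ and $S$-transform $(1+\alpha z)^{-2}$.

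By the definition of the $S$-transform, the decreasing map $s\mapsto\E[X/(X+s)]$ from $(0,\infty)$ onto $(0,1)$ has inverse $t\mapsto(1-t)(1-\alpha t)^2/t$. The next step is a form of the moment formulas in~\cite{hm}. Let $R$ be independent of $X$ with $\PP(R>r)=1/(1+r)$. Then $\PP(XR>s)=\E[X/(X+s)]$, so $XR$ has the law of $(1-V)(1-\alpha V)^2/V$ with $V$ uniform on $(0,1)$. Since $\E R^{\pm1/2}=\pi/2$ and $\E\log R=0$, we obtain
\begin{align*}
\E X^{1/2}&=\frac2\pi\int_0^1\sqrt{\frac{1-t}t}\,(1-\alpha t)\,dt=1-\frac\alpha4,\\
\E X^{-1/2}&=\frac2\pi\int_0^1\sqrt{\frac t{1-t}}\,\frac{dt}{1-\alpha t}=\frac2\alpha\Big(\frac1{\sqrt{1-\alpha}}-1\Big),\\
\E\log X^{1/2}&=\int_0^1\log(1-\alpha t)\,dt=-1-\frac{1-\alpha}\alpha\log(1-\alpha).
\end{align*}
Substituting $\sigma=X^{1/2}/\alpha$ proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:non}}
Write $H(x,y)=\frac1n\sum_i\theta_ix_iy_i$. If $|x|=|y|=\sqrt n$, then $|H(x,y)|\le1-\kappa$.

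\begin{lem}\label{lem:tail}
Let $(e,e')$ and $(f,f')$ be independent, uniformly distributed pairs of orthogonal vectors of length $\sqrt n$. Uniformly in $r>0$ and $u\in[0,1]$,
\begin{align}
\PP\big(1-|H(e,f)|\le r\big)&\le r^n\exp\big(-n\psi(1)+o(n)\big),\label{eq:tail1}\\
\PP\big((1-|H(e,f)|)(1-u|H(e',f')|)\le r\big)&\le r^n\exp\big(-n\psi(1)-n\psi(u)+o(n)\big).\label{eq:tail2}
\end{align}
\end{lem}

\begin{proof}
Obtain the two pairs by the Gram--Schmidt process from $(X,X')$ and $(Y,Y')$, where these four vectors are independent and standard Gaussian. Let $\Omega$ be the event that both $2\times2$ Gram matrices are entrywise within $n^{2/3}$ of $nI_2$. It is independent of $(e,e',f,f')$, and $\PP(\Omega)\to1$. On $\Omega$, each Gaussian vector is within $O(n^{1/6})$ of the vector it produces.

Let $r'\in[\kappa,2]$. On $\Omega$, the inequality $1-uH(e',f')\le r'$ places $(X',Y')$ in the ellipsoid
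\[
|X'|^2+|Y'|^2-2u\sum_i\theta_iX_i'Y_i'\le2n\big(r'+O(n^{-1/3})\big).
\]
The unit ball of $\R^{2n}$ has volume $\pi^n/n!$. So this ellipsoid has volume at most
\[
(2\pi r')^n\exp\big(n+o(n)\big)\prod_i(1-u^2\theta_i^2)^{-1/2}.
\]
On $\Omega$, the point $(X',Y')$ also lies in a shell where the Gaussian density is $(2\pi)^{-n}\exp(-n+o(n))$. The intersection of the ellipsoid and the shell therefore has Gaussian measure at most $(r')^n\exp(-n\psi(u)+o(n))$. The error is uniform in $u$ because $\theta_i\le1-\kappa$.

The same argument applies to $(X,Y)$ with $u=1$. It gives~\eqref{eq:tail1}, since the absolute value costs a factor $2$ by the symmetry $f\mapsto-f$. As $(X,Y)$ and $(X',Y')$ are independent, we also get, for $r_1,r_2\in[\kappa,2]$,
\[
\PP\big(1-|H(e,f)|\le r_1,\ 1-u|H(e',f')|\le r_2\big)\le(r_1r_2)^n\exp\big(-n\psi(1)-n\psi(u)+o(n)\big).
\]
Both factors in~\eqref{eq:tail2} lie in $[\kappa,1]$. Round each up to a multiple of $1/n$, which changes their product by a factor $1+O(1/n)$. Summing over the at most $n^2$ possible values proves~\eqref{eq:tail2}.
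\end{proof}

For fixed signs $a,b$, we have $a^\top\Theta b=nH(P^\top a,Q^\top b)$, and $P^\top a$, $Q^\top b$ are independent and uniform on the sphere. By~\eqref{eq:tail1},
\[
\PP\Big(\max_{a,b}a^\top\Theta b\ge n(1-\lambda-\eta)\Big)\le4^n(1+\eta/\lambda)^n\exp\big(-nI+o(n)\big).
\]
This tends to zero for a small fixed $\eta>0$. On the other hand, $\operatorname{tr}(\Theta^\top T)=n(1-\lambda+o(1))$ by~\eqref{eq:energy}. \qed

\section{Proof of Theorem~\ref{thm:loc}}
\paragraph{Step 1: reduction to an inner-product kernel.}
Chebyshev's inequality gives $\gamma(\cT)\to1$. On $\cT$, by~\eqref{eq:match} and~\eqref{eq:energy},
\begin{equation}\label{eq:onT}
1-\frac{|\hat x|^2}n=(1-\alpha)\lambda+o(1),\qquad 1-\frac{|\hat y|^2}n=(1-\alpha)\lambda+o(1),\qquad H(x,y)=1-\lambda+o(1).
\end{equation}
Stirling's formula and the identity $D_i^2-\sigma_i^2=\lambda^2/(1-\theta_i^2)$ show that, on $\cT$,
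\[
\pi_d(\hat x)=(2\pi\mathrm e)^{-d/2}\lambda^{m/2}\mathrm e^{o(n)},\qquad
\gamma(\hat x,\hat y)=(2\pi\mathrm e\lambda)^{-d}\,\mathrm e^{o(n)}\prod_i(1-\theta_i^2)^{1/2}.
\]
Hence
\begin{equation}\label{eq:wmax}
\sup w\le\exp\big(nI+o(n)\big).
\end{equation}
Define
\[
Z=4^{-n}\sum_{a,b}w(P^\top a,Q^\top b),\qquad S=4^{-n}\sum_{a,b}w(P^\top a,Q^\top b)(ab^\top-T).
\]
Then $\E Z=\gamma(\cT)\to1$, and $M-T=S/Z$ when $Z>0$.

For two configurations $(a,b)$ and $(a',b')$, put $p=a^\top a'/n$ and $q=b^\top b'/n$. By rotational invariance,
\[
k(p,q)=\E\big[w(P^\top a,Q^\top b)\,w(P^\top a',Q^\top b')\big]
\]
depends only on $(p,q)$. The same formula, with arbitrary vectors of length $\sqrt n$, defines $k$ on $[-1,1]^2$. Let $\beta(p)$ be the probability that two uniform sign vectors have overlap $p$. We shall prove that
\begin{equation}\label{eq:goal}
\sum_{p,q}\beta(p)\beta(q)k(p,q)(npq)^j=\big(\|T\|_F^2/n\big)^j+o(1),\qquad j=0,1.
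\end{equation}
The case $j=0$ says that $\E Z^2\to1$, so $Z\to1$ in probability. When both weights are nonzero, the last constraint in the definition of $\cT$ gives
\[
\operatorname{tr}\big[(ab^\top-T)^\top(a'b'^\top-T)\big]=n^2pq-a^\top Tb-a'^\top Tb'+\|T\|_F^2=n^2pq-\|T\|_F^2+O(n^{2/3}).
\]
So~\eqref{eq:goal} also gives $\E\|S\|_F^2=o(n)$. Since $\|T\|_F^2$ has order $n$, the first assertion of the theorem follows from~\eqref{eq:goal}.

\paragraph{Step 2: small overlaps.}
Let $g_n$ be the density of one coordinate of a uniform unit vector in $\R^n$. Take $x,y,x',y'$ independent and uniform on $\sqrt n\,\mathbb S^{n-1}$, and weight their law by $w(x,y)w(x',y')$. The two overlaps then have density $g_n(p)g_n(q)k(p,q)$.

Under the weighted law, $(\hat x,\hat y,\hat x',\hat y')$ is distributed as $\gamma\otimes\gamma$ restricted to $\cT^2$. The last $m$ coordinates of the four vectors have independent uniform directions. Set
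\[
z_1=\frac{\hat x^\top\hat x'}{\sqrt n},\qquad \rho_1=\Big(1-\frac{|\hat x|^2}n\Big)^{1/2}\Big(1-\frac{|\hat x'|^2}n\Big)^{1/2},
\]
and define $z_2,\rho_2$ from $\hat y,\hat y'$ in the same way. Then
\[
g_n(p)g_n(q)k(p,q)=\E_{\gamma\otimes\gamma}\Big[\mathbf 1_{\cT^2}\,
\frac1{\rho_1}g_m\Big(\frac{p-z_1/\sqrt n}{\rho_1}\Big)\frac1{\rho_2}g_m\Big(\frac{q-z_2/\sqrt n}{\rho_2}\Big)\Big].
\]
This holds at every $(p,q)\in(-1,1)^2$, because both sides are continuous. For $k$, continuity holds because $w$ is bounded and rotations act continuously on $L^2$.

For $\varepsilon\le1/2$, the part of~\eqref{eq:goal} with $|p|,|q|\le\varepsilon$ therefore equals
\begin{equation}\label{eq:small}
\E_{\gamma\otimes\gamma}\big[\mathbf 1_{\cT^2}L_j(z_1,\rho_1)L_j(z_2,\rho_2)\big],\qquad
L_j(z,\rho)=\sum_{|p|\le\varepsilon}\frac{\beta(p)}{g_n(p)}\,\frac{(\sqrt n\,p)^j}{\rho}\,g_m\Big(\frac{p-z/\sqrt n}\rho\Big).
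\end{equation}
By Stirling's formula and~\eqref{eq:W}, uniformly over the possible overlaps with $|p|\le\varepsilon$,
\[
\frac{\beta(p)}{g_n(p)}=\frac2n\,(1-p^2)\,\mathrm e^{nW(p)}\big(1+O(1/n)\big),\qquad 0\le W(p)\le p^4 .
\]
Also, $g_m(s)\le\sqrt m\,\mathrm e^{-ms^2/4}$ for $m\ge6$, and $m^{-1/2}g_m(s/\sqrt m)$ tends to the standard normal density locally uniformly. On $\cT^2$, both $\rho_1$ and $\rho_2$ tend uniformly to $(1-\alpha)\lambda>0$.

In the variable $t=\sqrt n\,p$, the sum $L_j$ is a Riemann sum with mesh $2/\sqrt n$. Its integrand is bounded by $K|t|^j\exp(\varepsilon^2t^2-\kappa(t-z)^2)$, with $K,\kappa$ independent of $\varepsilon$. The integrand converges locally uniformly to $t^j$ times a normal density with mean $z$. Use $t^2\le2z^2+2(t-z)^2$. For small fixed $\varepsilon$ we obtain, on $\cT^2$,
\[
|L_j(z,\rho)|\le K(1+|z|)\,\mathrm e^{2\varepsilon^2z^2},\qquad L_j(z,\rho)-z^j\to0\ \text{ uniformly for bounded }z .
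\]
Given $(\hat x,\hat y)\in\cT$, each $z_i$ is a centered Gaussian with variance at most $\max_lD_l\le K$. So we may fix $\varepsilon$ so small that the integrand in~\eqref{eq:small} is bounded in $L^2(\gamma\otimes\gamma)$. The $z_i$ have bounded moments of every order, and $\gamma(\cT)\to1$. By uniform integrability,~\eqref{eq:small} equals $\E_{\gamma\otimes\gamma}(z_1z_2)^j+o(1)$. Finally,
\[
\E_{\gamma\otimes\gamma}[z_1z_2]=\frac1n\sum_i\sigma_i^2=\frac{\|T\|_F^2}n .
\]

\paragraph{Step 3: large overlaps.}
It remains to show that the terms of~\eqref{eq:goal} with $\max(|p|,|q|)>\varepsilon$ are uniformly exponentially small. In the notation of Lemma~\ref{lem:tail}, we may represent $x=P^\top a$, $x'=P^\top a'$, $y=Q^\top b$ and $y'=Q^\top b'$ as
\[
x,x'=\sqrt{\tfrac{1+p}2}\,e\pm\sqrt{\tfrac{1-p}2}\,e',\qquad y,y'=\sqrt{\tfrac{1+q}2}\,f\pm\sqrt{\tfrac{1-q}2}\,f' .
\]
With $\bar p=(p+q)/2$, the AM--GM inequality gives
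\begin{align*}
H(x,y)+H(x',y')&=\sqrt{(1+p)(1+q)}\,H(e,f)+\sqrt{(1-p)(1-q)}\,H(e',f')\\
&\le(1+\bar p)|H(e,f)|+(1-\bar p)|H(e',f')| .
\end{align*}
Let $c=\max\{(1-|\bar p|)/2,\,1/n\}$, and exchange the names of $(e,f)$ and $(e',f')$ if $\bar p<0$. If both weights are nonzero, then~\eqref{eq:onT} implies
\[
(1-c)|H(e,f)|+c|H(e',f')|\ge1-\lambda-o(1).
\]
For any $u\in(0,1]$, this can be written as
\[
(1-c)\big(1-|H(e,f)|\big)+\frac cu\big(1-u|H(e',f')|\big)\le\lambda+\frac{c(1-u)}u+o(1).
\]
A second use of AM--GM gives
\[
\big(1-|H(e,f)|\big)\big(1-u|H(e',f')|\big)\le(1+o(1))\,r,\qquad r=\frac{u}{4c(1-c)}\Big(\lambda+\frac{c(1-u)}u\Big)^2 .
\]
By~\eqref{eq:wmax} and~\eqref{eq:tail2}, uniformly in $p,q,u$,
\[
\tfrac1n\log k(p,q)\le2I+\log r-\psi(1)-\psi(u)+o(1).
\]
We also have $\frac1n\log\beta(p)\le h(\frac{1-p}2)-\log2$, and the right side has second derivative at most $-1$. Hence
\[
\tfrac1n\log\big(\beta(p)\beta(q)\big)\le2h(c)-2\log2-\tfrac14(p-q)^2+o(1).
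\]
Since $\psi(u)-\psi(1)=\frac\alpha2\E\log(1+(1-u^2)\xi)$, adding the two bounds yields
\[
\tfrac1n\log\big(\beta(p)\beta(q)k(p,q)\big)\le\inf_u\Phi(c,u)-\tfrac14(p-q)^2+o(1).
\]
By~\eqref{eq:cond} and $\Phi(\frac12,1)=0$, the infimum is never positive. If $\max(|p|,|q|)>\varepsilon$, then $|\bar p|>\varepsilon/2$ or $|p-q|>\varepsilon$. In either case the right side is at most $-\kappa$ for large $n$. There are at most $(n+1)^2$ terms, so~\eqref{eq:goal} follows.

\paragraph{Step 4: from the Frobenius norm to the local norm.}
Let $X$ be standard Gaussian in $\R^n$. Markov's inequality for fourth central moments shows that $\sum_iX_i^4\le4n$ and $|X|^2\ge n/2$ with probability $1-O(n^{-2})$. Each column of $T$ has a uniform direction and length at most $K$. Hence, w.h.p.,
\[
\max_j\sum_iT_{ij}^4\le K/n .
\]
Fix $\eta>0$ and let $B$ be the set of rows of $T-M$ whose norm exceeds $\eta$. Then $|B|\le\|T-M\|_F^2/\eta^2$, so $|B|/n\to0$ in probability. With $\Pi$ the coordinate projection onto $B$, write
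\[
T=(I_n-\Pi)M+(I_n-\Pi)(T-M)+\Pi T .
\]
By Lemma~\ref{lem:norm}, the first term has local norm at most $1$ and the second at most $\sqrt2\eta$. By the Cauchy--Schwarz inequality, every column of $\Pi T$ has norm at most $(K|B|/n)^{1/4}$. So $\|\Pi T\|_{\cL}\to0$ in probability, by the column version of Lemma~\ref{lem:norm}(iii). As $\eta$ is arbitrary, the proof is complete. \qed

\section{Proof of Theorem~\ref{thm:mono}}
The matrix $T_d$ is the average of the $d$ copies of $T_{d-1}$ obtained by deleting the same row from $G_1$ and $G_2$. Hence $F_n(d)\le F_n(d-1)$. By Lemma~\ref{lem:norm}(iii), the gradient of $\|T_d\|_{\cL}$ in $(G_1,G_2)$ has squared norm at most $2(\|G_1\|_2^2+\|G_2\|_2^2)/d^2$. The Gaussian Poincar\'e inequality then bounds the variance by $K(n+d)/d^2$.

Now let $0.4n\le d\le0.6n$. For $s\in\R^n$, define
\[
N(s)=\E\|O\diag(s)G\|_{\cL},
\]
where $O$ is Haar orthogonal and $G$ is an independent $n\times n$ standard Gaussian matrix. This norm is invariant under permutations and sign changes of the coordinates.

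Let $\omega$ be uniform on $\mathbb S^{d-1}$ and independent of $G_1$. Let $s$ and $t$ list the singular values of $G_1$ and $(I_d-\omega\omega^\top)G_1$ in decreasing order, padded with zeros. By rotational invariance,
\begin{equation}\label{eq:N}
dF_n(d)=\E N(s),\qquad (d-1)F_n(d-1)=\E N(t).
\end{equation}
We compare the partial sums of $s$ and $t$.

Condition on $G_1$ and work in its singular bases. Fix $k\le d$, and put $r_i=s_i\mathbf 1_{i\le k}$ for $i\le d$ and $A=(I_d-\omega\omega^\top)\diag(r)$. The matrix $A$ is obtained from $(I_d-\omega\omega^\top)G_1$ by a projection of rank $k$, so $\sum_{i\le k}t_i\ge\|A\|_*$. For $x>0$, let $z_i(x)=r_i^2/(r_i^2+x^2)$. The identity $\int_0^\infty\log(1+r^2/x^2)\,dx=\pi r$ and the rank-one determinant formula give
\[
\sum_ir_i-\|A\|_*=-\frac1\pi\int_0^\infty\log\Big(1-\sum_i\omega_i^2z_i(x)\Big)\,dx .
\]
The function $-\log(1-z)$ has second derivative at least $1$ on $[0,1)$. Therefore
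\[
-\log\Big(1-\sum_i\omega_i^2z_i\Big)\le-\sum_i\omega_i^2\log(1-z_i)-\frac12\sum_{i<j}\omega_i^2\omega_j^2(z_i-z_j)^2 .
\]
With the convention $0/0=0$, we have $\int_0^\infty(z_i-z_j)^2dx=\frac\pi4(r_i-r_j)^2/(r_i+r_j)$. Also, $\E\omega_i^2=1/d$ and $\E\omega_i^2\omega_j^2=1/(d(d+2))$ for $i\ne j$. Thus
\begin{equation}\label{eq:kyfan}
\sum_{i\le k}\E_\omega t_i\ge\Big(1-\frac1d\Big)\sum_{i\le k}s_i+\frac1{8d(d+2)}\sum_{i<j\le d}\frac{(r_i-r_j)^2}{r_i+r_j}.
\end{equation}

Let $\Omega$ be the event that $s_1\le2\sqrt n$, that at least $\eta n$ of $s_1,\dots,s_d$ exceed $\sqrt n$, and that at least $\eta n$ of them are below $\sqrt n/2$. By the Marchenko--Pastur law and the convergence of the largest singular value, there is $\eta>0$ such that $\PP(\Omega)\ge1/2$ for large $n$, uniformly in our range of $d$. On $\Omega$, at least $\eta^2kn$ terms of the last sum in~\eqref{eq:kyfan} are at least $\sqrt n/16$, while $\sum_{i\le k}s_i\le2k\sqrt n$. Hence, for every $k$,
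\[
\sum_{i\le k}\E_\omega t_i\ge\Big(1-\frac1d+\frac\kappa d\mathbf 1_\Omega\Big)\sum_{i\le k}s_i .
\]
Ky Fan's dominance theorem~\cite[Chapter~IV]{bhatia} says that domination of all partial sums of nonnegative decreasing vectors implies domination in every norm invariant under permutations and sign changes. Together with Jensen's inequality, it gives
\[
\E_\omega N(t)\ge N(\E_\omega t)\ge\Big(1-\frac1d+\frac\kappa d\mathbf 1_\Omega\Big)N(s).
\]
Averaging $s$ over permutations and using Lemma~\ref{lem:norm}(ii), we find that on $\Omega$,
\[
N(s)\ge\Big(\frac1n\sum_is_i\Big)\frac{\E\|G\|_*}n\ge\kappa n .
\]
Now~\eqref{eq:N} gives $(d-1)\big(F_n(d-1)-F_n(d)\big)\ge\kappa$. \qed

\section{Proof of Corollary~\ref{cor}}
From~\eqref{eq:match}, we have
\begin{equation}\label{eq:D}
\sigma+\frac\lambda2<D\le\sigma+\frac\lambda2+\frac{\lambda^2}{8\sigma},\qquad
\log\frac D\sigma=\operatorname{arsinh}\frac\lambda{2\sigma}\le\frac\lambda{2\sigma}.
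\end{equation}
For the law in Lemma~\ref{lem:spec}, the first inequality gives $\lambda<\alpha/(4-2\alpha)$.

\paragraph{Step 1: nonlocality at $\alpha=0.44$.}
Here $\lambda<11/78$. Since $1-\theta^2=\lambda/D$, Lemma~\ref{lem:spec} and~\eqref{eq:D} give
\begin{align*}
I&=-\Big(1-\frac\alpha2\Big)\log\lambda-\frac\alpha2\E\log D
\ \ge\ -\Big(1-\frac\alpha2\Big)\log\lambda-\frac{h(\alpha)-\alpha}2-\frac{\alpha\lambda}4\E\sigma^{-1}\\
&\ge1.5278-0.1230-0.0105=1.3943>2\log2 .
\end{align*}
By Theorem~\ref{thm:non}, $F_n(\lceil0.44n\rceil)\ge1+\kappa$ for large $n$.

\paragraph{Step 2: the coefficients at $\alpha=1/2$.}
Put $\ell=1/\lambda$. We have $\lambda<1/6$. The upper bound on $D$ in~\eqref{eq:D} gives
\[
\lambda\ge\frac16-\frac{\lambda^2}{12}\E\sigma^{-1}\ge\frac16-\frac{2\sqrt2-2}{432}>0.164748>\frac1{6.07}.
\]
Next, $\xi=\ell\sigma^2/D$, so
\[
\E\log\xi\ge\log6+(2\log2-1)-\frac{\sqrt2-1}6>\log8.2 .
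\]
Thus
\begin{equation}\label{eq:open}
6<\ell<6.07,\qquad \E\log\xi>\log8.2,\qquad \E\sigma^2<4.1 .
\end{equation}
By continuity, these strict inequalities and Assumption~\ref{assum} remain true when $\sigma$ is replaced by $(1+\delta_0)\sigma$ for a small $\delta_0>0$. We make this replacement, and show that~\eqref{eq:open} implies~\eqref{eq:cond}.

\paragraph{Step 3: the range $1/4\le c<1/2$.}
Let $p=1-2c\in(0,\frac12]$ and $u=1/(1+v)$ with $v\ge0$. Then $2v-3v^2\le1-u^2\le2v$. Since $\xi=\ell D-1$ and $\xi(1+\xi)=\ell^2\sigma^2$, we have
\[
\E\xi=2(\ell-1),\qquad \E\xi^2\le4.1\ell^2-2(\ell-1).
\]
Applying $x-x^2/2\le\log(1+x)\le x$ to the three logarithms in $\Phi$ gives
\[
\Phi(c,u)\le2W(p)-p\ell v+(2.05\,\ell^2+\ell/2)\,v^2 .
\]
By~\eqref{eq:W}, $2W(p)\le p^2/9$. Taking $v=p/(4\ell)$, we obtain
\[
\Phi(c,u)\le p^2\Big(\frac19-\frac14+\frac{2.05+1/12}{16}\Big)\le-\frac{p^2}{200}.
\]

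\paragraph{Step 4: the range $0<c\le1/4$.}
The function $t\mapsto\log(1+(1-u^2)\mathrm e^t)$ is convex and nondecreasing. By Jensen's inequality and~\eqref{eq:open}, $\Phi\le\overline\Phi$, where
\[
\overline\Phi(c,u)=2h(c)-\log\big(16c(1-c)\big)+\log u+2\log\Big(1+\frac{6.07\,c(1-u)}u\Big)-\frac14\log(9.2-8.2u^2).
\]
Direct evaluation of this elementary function gives the following upper bounds.
\begin{center}\small
\begin{tabular}{c|cccccc|c|cc}
$c$&$.025$&$.04$&$.06$&$.08$&$.10$&$.12$&$.18$&$.18$&$.25$\\
$u$&$.175$&$.28$&$.42$&$.56$&$.70$&$.84$&$.84$&$.92$&$.92$\\\hline
$\overline\Phi\le$&$-.036$&$-.016$&$-.008$&$-.012$&$-.019$&$-.012$&$-.019$&$-.022$&$-.013$
\end{tabular}
\end{center}
To interpolate, recall that a function with second derivative at least $-B$ on an interval of length $\Delta$ exceeds its larger endpoint value by at most $B\Delta^2/8$.

For $c\le0.12$, take $u=7c$. Then $\varphi(c)=\overline\Phi(c,7c)$ is given by
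\[
\varphi(c)=\log\frac7{16}+2h(c)+2\log\Big(\frac{13.07}7-6.07c\Big)-\log(1-c)-\frac14\log(9.2-401.8c^2).
\]
The last two terms are increasing and convex. On $(0,0.025]$, we have $\varphi'\ge2\log39-7.08>0$, so $\varphi\le-0.036$. On $[0.025,0.12]$,
\[
\varphi''(c)\ge-\frac2{c(1-c)}-\frac{2\cdot6.07^2}{(13.07/7-6.07c)^2}\ge-140 .
\]
The tabulated points in this interval are at most $0.02$ apart, so $\varphi\le-0.008+0.007=-0.001$.

Take $u=0.84$ on $[0.12,0.18]$ and $u=0.92$ on $[0.18,0.25]$. Since $W$ is convex,
\[
\partial_c^2\overline\Phi\ge-2\big(6.07(1-u)/u\big)^2\ge-3
\]
on both intervals. Hence $\overline\Phi\le-0.012+0.002$ there.

This proves~\eqref{eq:cond}. Apply Theorem~\ref{thm:loc} to $(1+\delta_0)T_d$ with $d=\lfloor n/2\rfloor$. With the variance bound of Theorem~\ref{thm:mono}, it gives $F_n(\lfloor n/2\rfloor)\le1-\kappa$ for large $n$.

\paragraph{Step 5: the threshold.}
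Steps 1--4 and monotonicity give $0.44n<d_c(n)\le n/2$.

Suppose first that $d\ge0.4n$. We have $C=\Delta_1T_d\Delta_2$, where the diagonal entries of $\Delta_1$ and $\Delta_2$ are $\sqrt d$ divided by the column lengths of $G_1$ and $G_2$. By Gaussian concentration, w.h.p.\ all these entries are $1+O(\sqrt{\log n/n})$. Lemma~\ref{lem:norm}(i), used in both directions, and the variance bound then give, w.h.p.,
\[
\big|\,\|C\|_{\cL}-F_n(d)\,\big|\le K_0\sqrt{\log n/n},
\]
with an absolute constant $K_0$. Here we used $F_n(d)\le\sqrt2\,\E\|T_d\|_2=O(1)$.

By Theorem~\ref{thm:mono}, for a sufficiently large constant $K$,
\begin{align*}
F_n(d)&\le1-2K_0\sqrt{\log n/n}&&\text{if } d\ge d_c(n)+K\sqrt{n\log n},\\
F_n(d)&\ge1+2K_0\sqrt{\log n/n}&&\text{if } d\le d_c(n)-K\sqrt{n\log n}.
\end{align*}
Also, $F_n(d)\le1-\kappa$ for $d\ge n/2$, and $F_n(d)\ge1+\kappa$ for $d\le0.44n$. This proves all the claims for $d\ge0.4n$.

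Finally, let $2\le d<0.4n$. Submatrices of a local matrix are local. Passing to subsequences, we may assume that either $d\to\infty$ or $d$ is constant. If $d\to\infty$, the leading submatrix of order $\lfloor2.5d\rfloor$ is nonlocal w.h.p.\ by the case just proved. If $d$ is constant, we argue as in~\cite{gjpv}. The CHSH inequality $C_{11}+C_{12}+C_{21}-C_{22}\le2$ holds on $\cL_n$ and fails with positive probability. The $\lfloor n/2\rfloor$ disjoint diagonal $2\times2$ blocks of $C$ are independent, so w.h.p.\ one of them violates it. \qed

\end{document}
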